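# A SHORT PROOF OF THE UNIFORM TAIL BOUND FOR KOLMOGOROV–SMIRNOV STATISTICS

Claude

*Autonomous unpublished manuscript*

> By comparing volumes in two cubes and minimizing one convex function, we prove that the empirical distribution function of $n$ independent observations from any distribution function $F$ satisfies
> $$P\{\sup_x(F(x)-\hat F_n(x))>\zeta\}\le e^{-2n\zeta^2},\qquad \zeta>0.$$
> This is the known sharp form of the bound of Hu (1985), with $1$ in place of $2\sqrt2$.

**1. Introduction.** Consider $n$ independent observations $X_1,\dots,X_n$ with common distribution function $F$, and write $\hat F_n(x)=n^{-1}\#\{i:X_i\le x\}$. The Kolmogorov–Smirnov statistics are

$$D_n^+=\sqrt n\,\sup_x(\hat F_n(x)-F(x)),\qquad D_n^-=\sqrt n\,\sup_x(F(x)-\hat F_n(x)),$$

and $D_n=\max(D_n^+,D_n^-)$. For continuous $F$, Hu (1985) proved that $P\{D_n^->\sqrt n\zeta\}\le2\sqrt2e^{-2n\zeta^2}$. (The definition of $D_n^-$ printed there has the opposite sign; ours is the one used in his proof.) This note gives a short, self-contained proof of the following stronger statement.

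THEOREM 1. *For every $F$, every $n\ge1$ and every $\zeta>0$,*
$$P\{D_n^->\sqrt n\zeta\}\le e^{-2n\zeta^2}.$$

The inequality itself is not new. Dvoretzky, Kiefer and Wolfowitz (1956) obtained it with an unspecified constant factor, and Birnbaum and McCarty (1958) conjectured that the factor could be dropped. Massart (1990) proved the conjecture when $e^{-2n\zeta^2}\le1/2$, and Reeve (2024) proved it for all $\zeta$.

The work closest to ours is Reeve's, which also yields bounds on subintervals. He applies Doob's inequality to a continuous time reverse martingale depending on a parameter $\lambda$. He then finds a good $\lambda$ by constructing a saddle point with an implicit function theorem, and finishes with an inequality of Pinsker type. Le Boudec (2026) has since given a proof that he describes as simpler and less technical. I have not been able to consult the text of that paper, so I cannot compare the two arguments step by step or exclude some overlap.

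We keep Reeve's parameter and the weights that go with it, but use neither a martingale nor a saddle point. The probabilistic step becomes the fact that disjoint subsets of a cube have total volume at most that of the cube. The main saving is in the analytic step, where a change of variable makes the problem convex and lets us write down $\lambda$ explicitly. No minimax theorem, exact distribution, Stirling's formula or division into cases is needed.

**2. Proof of the main result.** We may take $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function and $U=(U_1,\dots,U_n)$ is uniform on $[0,1]^n$. Then $\hat F_n(x)=G_n(F(x))$, with $G_n$ the empirical distribution function of the $U_i$. Put

$$t_j=\zeta+j/n,\qquad y_j=1-t_j,$$

where $j$ always ranges over the integers $j\ge0$ with $t_j<1$. Write $x_{(1)}\le\dots\le x_{(n)}$ for the ordered coordinates of $x\in[0,\infty)^n$, and define the disjoint sets

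$$A_j=\{x\in[0,\infty)^n:\ x_{(i+1)}\le t_i\ \text{ for }0\le i<j,\quad x_{(j+1)}>t_j\}.$$

If $D_n^->\sqrt n\zeta$, then $t-G_n(t)>\zeta$ for some $t\in[0,1]$. For $j=nG_n(t)$ this gives $t_j<t<U_{(j+1)}$. Taking the least $j$ with $U_{(j+1)}>t_j$, we see that $U$ lies in one of the sets $A_j$. Thus

$$P\{D_n^->\sqrt n\zeta\}\le\sum_jP\{U\in A_j\}.\tag{1}$$

We now measure the same sets in a larger cube.

LEMMA 1. *For every $\lambda>0$,*
$$\sum_jP\{U\in A_j\}\,(1+\lambda/y_j)^{n-j}\le(1+\lambda)^n.$$

PROOF OF LEMMA 1. A point belongs to $A_j$ if and only if exactly $j$ of its coordinates lie in $[0,t_j]$ and these, in increasing order, are at most $t_0,\dots,t_{j-1}$ respectively. The other $n-j$ coordinates range freely over $(t_j,\infty)$. Hence

$$\operatorname{vol}(A_j\cap[0,b]^n)=c_j(b-t_j)^{n-j},\qquad b\ge1,$$

where $c_j$ does not depend on $b$. Taking $b=1$ gives $P\{U\in A_j\}=c_jy_j^{n-j}$. The $j$th term of the sum is therefore $c_j(y_j+\lambda)^{n-j}$, the volume of $A_j\cap[0,1+\lambda]^n$. These are disjoint subsets of a cube of volume $(1+\lambda)^n$. ∎

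It remains to choose $\lambda$.

LEMMA 2. *For every $\zeta>0$ there is a $\lambda>0$ such that*
$$(y+\zeta)\log(1+\lambda/y)\ge\log(1+\lambda)+2\zeta^2\qquad\text{for all }y>0.$$

PROOF OF LEMMA 2. The function $h(u)=u/(e^u-1)$ has $h'<0<h''$ on $(0,\infty)$. Indeed, with $k(u)=(u-2)e^u+u+2$,

$$h'(u)=-\frac{k'(u)}{(e^u-1)^2},\qquad h''(u)=\frac{e^uk(u)}{(e^u-1)^3},$$

and $k$ and $k'$ are positive there because $k(0)=k'(0)=0$ and $k''(u)=ue^u$. Set

$$s=4\zeta,\qquad \lambda=-\zeta/h'(s)>0.$$

The convex function $\lambda h(u)+\zeta u$ has derivative zero at $s$, so it is smallest at $s$. Given $y>0$, put $u=\log(1+\lambda/y)$. Then $y=\lambda/(e^u-1)$, and

$$(y+\zeta)\log(1+\lambda/y)=\lambda h(u)+\zeta u\ge\lambda h(s)+\zeta s.\tag{2}$$

The last step is the familiar computation of Hoeffding (1963). Let $p=\lambda/(e^s-1)$ and $L(v)=\log(1+p(e^v-1))$ for $v\ge0$. Then $L(0)=0$, $L'(0)=p$ and $L''=L'(1-L')\le1/4$; none of this requires $p\le1$. By Taylor's formula,

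$$\log(1+\lambda)=L(s)\le ps+s^2/8=\lambda h(s)+s^2/8.\tag{3}$$

Subtracting (3) from (2) proves the lemma, since $\zeta s-s^2/8=2\zeta^2$. ∎

Take this $\lambda$ in Lemma 1. Since $n-j=n(y_j+\zeta)$, Lemma 2 shows that every weight $(1+\lambda/y_j)^{n-j}$ is at least $(1+\lambda)^ne^{2n\zeta^2}$. Hence $\sum_jP\{U\in A_j\}\le e^{-2n\zeta^2}$, and Theorem 1 follows from (1). ∎

**3. Concluding remarks.**

(i) Splitting the event according to the first crossing is classical, and leads to the exact distribution of Smirnov (1944) and Birnbaum and Tingey (1951). Their formula amounts to evaluating the numbers $c_j$, which we never need to do. The weights in Lemma 1 are due to Reeve (2024). Apart from the factor $(1+\lambda)^{-n}$, they are the values at the crossing of his martingale for the sample $1-U_1,\dots,1-U_n$. Lemma 1 is thus an elementary form of optional stopping for that martingale. Lemma 2 takes the place of both his saddle point lemma and Pinsker's inequality.

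(ii) The choice of $\lambda$ has a geometric explanation. Lemma 2 asks that the convex curve $u\mapsto\lambda h(u)-\log(1+\lambda)$ lie above the line $2\zeta^2-\zeta u$. The proof of (3) shows that, for every $\lambda>0$, this curve lies above the parabola $-u^2/8$. The line is tangent to the parabola at $u=4\zeta$, so it suffices to give the curve the slope of the line at that point. This is a linear equation for $\lambda$, with solution
$$\lambda=\frac{\zeta(e^{4\zeta}-1)^2}{1+(4\zeta-1)e^{4\zeta}}.$$

(iii) Replacing each $U_i$ by $1-U_i$ interchanges the two one-sided statistics of the uniform sample. Theorem 1 therefore holds for $D_n^+$ as well, and adding the two bounds gives
$$P\{D_n>\sqrt n\zeta\}\le2e^{-2n\zeta^2}.$$

(iv) The leading constant $1$ in Theorem 1 cannot be lowered. For continuous $F$ we have $D_n^->0$ almost surely, so the left side tends to $1$ as $\zeta\downarrow0$.

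(v) The argument also gives the finer bound in Remark (vi) of Hu (1985), again without the factor $2\sqrt2$. Let $\psi(\theta)=-\theta-\log(1-\theta)$, and let $\theta_2<0<\theta_1<1$ satisfy $\psi(\theta_1)=\psi(\theta_2)$. Use $s=\theta_1-\theta_2$ instead of $4\zeta$, still with $\lambda=-\zeta/h'(s)$, so that (2) remains valid. The equation $\psi(\theta_1)=\psi(\theta_2)$ says that $e^s=(1-\theta_2)/(1-\theta_1)$, whence $h(s)=1-\theta_1$. In place of (3), apply $\log z\le z-1$ to $z=(1+\lambda)h(s)$ to get
$$\log(1+\lambda)\le\lambda h(s)+\psi(\theta_1).$$
Together with (1), (2) and Lemma 1, this yields
$$P\{D_n^->\sqrt n\zeta\}\le\exp\{-n[(\theta_1-\theta_2)\zeta-\psi(\theta_1)]\}.$$
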